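# How Many Graphs Can Be Aligned? The Gain from Induced Dependence in Joint Graph Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** A joint embedding aligns a collection of networks by letting the representation of each depend on the others. In the Omnibus framework this dependence appears as induced correlation and as structure bleeding between graphs. We determine when dependence is necessary, and what it gains, over all embedding procedures. Consider $m$ random dot product graphs of rank $d$ on $n$ vertices, with degrees of order $\delta\ge\log n$ and possibly different latent positions. They are to be embedded in $\mathbb R^D$ so that each keeps its latent geometry and identically distributed graphs nearly coincide. Put $s=D-d+1$. Procedures that embed each graph separately can handle $\Theta(\delta^{s/2})$ graphs, even with shared randomness. Joint procedures can handle $\Theta((n\delta/\log n)^{s/2})$ graphs with high probability, and a polynomial-time algorithm attains this order. Dependence therefore replaces the degree by the number of edges. Throughout the range $m=o((n\delta/\log n)^{s/2})$, in the dense setting, our algorithm also reproduces the inherent correlation of the networks exactly in the limit.

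## 1 Introduction

Comparing networks on a common vertex set usually begins by placing all of their vertices in one low-dimensional space. Spectral embeddings are defined only up to an orthogonal transformation. One must therefore either align them pair by pair or embed the collection jointly (see, e.g., [3, 4, 5]).

Joint embedding has side effects. Pantazis et al. [2] computed the correlation that the Omnibus embedding (OMNI) of [3] induces across networks, and described induced correlation as inevitable in simultaneous embedding. Pantazis, Trosset, Frost, Priebe and Lyzinski [1] asked how far it can be reduced by changing the Omnibus weights. For weighted OMNI and inherent correlation $\rho$, they proved that a flat induced correlation is at least $3/4+\rho/4-O(1/m)$. They also observed the structure of one network bleeding into the embedding of another [1, Section 4.3].

These results concern one family of methods, and they do not say whether the coupling was needed in the first place. We address two questions about all methods, stated informally below.

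i. Must the embedding of one graph ever depend on the other graphs, and how much is gained when it does?

ii. When can a collection be aligned without distorting any graph and without changing the inherent correlation?

Earlier theory for heterogeneous collections treats particular algorithms. Draves and Sussman [6] compute the bias of OMNI. Unfolded spectral embedding is stable for fixed $m$ [5], but it uses the rank of the concatenated probability matrices as its dimension, and that rank can be of order $md$.

Topological obstructions to alignment are known for noiseless data. Dym, Lawrence and Siegel [8] rule out continuous canonical orientations of point clouds. Scoccola and Perea [9] use Stiefel–Whitney classes to bound the dimension needed to align local embeddings. Agreement of outputs across independent samples under a shared seed is the notion of replicability in [10], where Borsuk–Ulam arguments have also been used [11]. We know of no earlier result that determines how many noisy graphs can be aligned, or that separates joint from separate procedures in this respect.

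### 1.1 Separate and joint embeddings

We write $\|\cdot\|$ for the spectral or Euclidean norm, $\langle\cdot,\cdot\rangle$ for the trace inner product, and $\sigma_d$ for the $d$-th largest singular value. Let $\mathcal O_{d,D}$ be the set of $d\times D$ matrices with orthonormal rows. For $M\in\mathbb R^{d\times D}$, let $\operatorname{pol}(M)$ be a maximizer of $\langle M,W\rangle$ over $W\in\mathcal O_{d,D}$. If $M$ has rank $d$, then $\operatorname{pol}(M)=(MM^T)^{-1/2}M$.

**Definition 1.1 (Adjacency Spectral Embedding).** For a symmetric matrix $A$, let $\mathrm{ASE}(A,d)=U_AS_A^{1/2}$. Here $S_A$ holds the $d$ largest singular values of $A$, and $U_A$ holds corresponding orthonormal eigenvectors.

Our model is the Joint Random Dot Product Graph (JRDPG) of [2], with the latent positions allowed to vary across graphs.

**Definition 1.2 (Heterogeneous JRDPG).** Let $\mathcal X_n$ be the set of $X\in\mathbb R^{n\times d}$ such that all entries of $XX^T$ lie in $[0,1]$ and $\sigma_d(X)^2\ge\kappa n$. Let $X_1,\dots,X_m\in\mathcal X_n$, $P_k=X_kX_k^T$ and $\theta\in(0,1]$. Symmetric hollow adjacency matrices $A_1,\dots,A_m$ follow the model if

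1. $A_k(i,j)\sim\mathrm{Bernoulli}(\theta P_k(i,j))$ for all $k$ and all $i<j$;
2. the vectors $(A_k(i,j))_{k\in[m]}$ are independent over the pairs $i<j$.

Graphs $k$ and $\ell$ are *replicates* if $P_k=P_\ell$. The degree scale is $\delta=n\theta$.

Edgewise dependence across graphs is unrestricted. We treat $d$, $\kappa$ and $\theta$ as known. Which graphs are replicates is unknown.

**Definition 1.3 (Embedding procedures).** A *joint procedure* is any measurable map from $(A_1,\dots,A_m,\xi)$ to matrices $Y_1,\dots,Y_m\in\mathbb R^{n\times D}$, where $\xi$ is a random seed independent of the graphs. It is *separate* if $Y_k=f_k(A_k,\xi)$ for all $k$.

Given its seed, a separate procedure sends independent graphs to independent embeddings. Every Omnibus embedding is a joint procedure, including those with data-driven weights such as `corr2Omni` [1].

Throughout, we fix integers $D\ge d\ge2$ and numbers
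$$0<\kappa\le\frac1{32d},\qquad 0<\eta\le\frac{\kappa}{20},\qquad 0<\gamma\le1,\qquad r\ge1 .$$
We put $s=D-d+1$ and assume $\log n\le\delta\le n$. The positive constants $c$ and $C$ depend only on the fixed quantities and may change between occurrences. All statements are for $n$ larger than such a constant.

## 2 Alignment capacity analysis

In the terminology of [7], an embedding should have both fidelity and commensurability. We measure the two together by
$$
\mathcal E=\frac1{\sqrt n}\max\Big\{\max_k\min_{W\in\mathcal O_{d,D}}\|Y_k-X_kW\|_F,\ \max_{k,\ell:\,P_k=P_\ell}\|Y_k-Y_\ell\|_F\Big\}.
$$
The first term is small when no graph is distorted. The second is small when replicates can be compared without a Procrustes step, which is a minimal requirement for the distance-based clustering in [1].

> **Alignment capacity problem:** How large can $m$ be if $\mathcal E\le\eta$ is to hold with a prescribed probability, for every distribution in the model?

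Let $p_{\rm joint}=\inf\sup\mathbb P(\mathcal E>\eta)$, with the infimum over joint procedures and the supremum over the model. Define $p_{\rm sep}$ in the same way using separate procedures.

### 2.1 Capacity bounds

Our main result is the following.

**Theorem 1.** *Let $m\ge2$.*

1. $1-\exp(-cm\delta^{-s/2})\le p_{\rm sep}\le Cm\delta^{-s/2}$.
2. *If $m\le c\,(n\delta/\log n)^{s/2}$, then $p_{\rm joint}\le n^{-r}$, and a polynomial-time procedure achieves this.*
3. *If $m\ge C$, then $p_{\rm joint}\ge\frac14\exp(-Cn\delta\,m^{-2/s})$.*

*Consequently, the largest $m$ with $p_{\rm sep}\le1/2$ and the largest $m$ with $p_{\rm joint}\le n^{-r}$ are, respectively,*
$$\Theta\big(\delta^{s/2}\big)\qquad\text{and}\qquad\Theta\big((n\delta/\log n)^{s/2}\big).$$

The theorem also determines the dimension needed for a given collection size.

**Corollary 1.** *Let $m=\lceil n^x\rceil$ and $\delta=n^y$, with $x>0$ and $0<y\le1$. The smallest $D\ge d$ for which $p_{\rm sep}\to0$ is $d+\lfloor 2x/y\rfloor$. The smallest for which $p_{\rm joint}\to0$ is $d+\lfloor 2x/(1+y)\rfloor$.*

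Indeed, Theorem 1 gives $p_{\rm sep}\to0$ exactly when $x<ys/2$, and $p_{\rm joint}\to0$ exactly when $x<(1+y)s/2$. The contrast is greatest for sparse graphs. If $\delta=\log^2n$ and $m=\lceil\sqrt n\rceil$, then no fixed dimension suffices for separate procedures, whereas a joint procedure succeeds with $D=d$.

### 2.2 The obstruction

Many embeddings recover latent positions only up to an invertible linear map. Our lower bounds cover these too. Call an output *sound* if, for all $k$ and all replicates $k,\ell$,
$$
\|Y_k\|_F\le2\sqrt n,\qquad \sigma_d(X_k^TY_k)\ge\gamma n,\qquad \|Y_k-Y_\ell\|_F\le\gamma\sqrt n/10. \tag{1}
$$
The first condition fixes the scale. The second says only that no latent direction has been erased. If $\mathcal E\le\eta$, then the output is sound with $\gamma=\kappa/2$. Hence the lower bounds in Theorem 1 follow from the next result.

**Theorem 2.** *Fix any joint procedure.*

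1. *Let $K\subseteq[m]$ with $|K|\ge2$. Suppose that each $Y_k$, $k\in K$, is a function of $A_k$, the graphs outside $K$, and the seed. Then, for some collection of independent graphs,*
$$\mathbb P(\text{sound})\le\exp(-c|K|\delta^{-s/2}).$$
2. *If $m\ge C$, then for some distribution in the model,*
$$\mathbb P(\text{not sound})\ge\tfrac14\exp(-Cn\delta\,m^{-2/s}).$$
3. *For some collection of independent graphs,*
$$\mathbb P(\text{sound})\le C(n\delta)^{s/2}\exp\big(-cm(n\delta)^{-s/2}\big).$$

By part 1, aligning every graph to one reference graph does not beat the separate capacity. By part 3, the upper limit on joint capacity persists for independent graphs, up to logarithmic factors. Beyond that limit, every procedure has inputs on which it is very likely to erase a latent direction or misalign two replicates. No choice of Omnibus weights can prevent this.

To see why, take $d=D=2$ and give vertex $i$ the position $(2^{-1/2},\,8^{-1/2}\cos(\varphi-\varphi_i))$, with the angles $\varphi_i$ evenly spaced. As $\varphi$ runs from $0$ to $\pi$, the edge probabilities return to their initial values while the second coordinate changes sign. An embedding must either jump or lose that coordinate along the way.

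The next two lemmas are the general and quantitative forms of this observation. Call a map $g$ into $\mathbb R^{d\times D}$ *equivariant* if $g(-x)=I_-g(x)$, where $I_-=\operatorname{diag}(1,\dots,1,-1)$.

**Lemma 1.** *Every continuous equivariant map $g:\mathbb S^s\to\mathbb R^{d\times D}$ has a point at which $\sigma_d(g)=0$.*

**Lemma 2.** *Let $\mu$ be the standard Gaussian measure on $\mathbb R^N$. If $g:\mathbb R^N\to\mathbb R^{d\times D}$ is equivariant and $L$-Lipschitz with $L\ge1$, then $\mu\{\sigma_d(g)<\gamma/2\}\ge cL^{-s}$, where $c$ does not depend on $N$.*

Lemma 1 is a standard characteristic class computation. Lemma 2 is an estimate in the spirit of Gromov's waist inequality [12].

The lemmas show that every embedding rule is unstable near a set of codimension at most $s$. A separate procedure must place this set without seeing the other graphs, and its unstable region has width of order $\delta^{-1/2}$. A joint procedure can route the set between the observed graphs. It can also resolve them at the finer scale $(n\delta)^{-1/2}$, which is the accuracy of a single weighted edge count.

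## 3 The `localAnchor` algorithm

Our algorithm aligns each graph to an anchor that varies slowly across the collection. It uses two lemmas. In a pseudometric space, the *$t$-components* of a set are its connected components when points at distance at most $t$ are joined.

**Lemma 3.** *Let $b=\lfloor m^{1/s}\rfloor+1$ and $t>0$. Any pseudometric space on $m$ points can be partitioned in polynomial time into $s$ color classes whose $t$-components all have diameter at most $2sbt$.*

The proof is a finite version of Papasoglu's minimal separating set argument [13].

The algorithm has an integer parameter $J\ge1$ and uses a small constant $a>0$, which is fixed in Appendix A.5.

1. **Embed.** Compute $\hat X_k=\mathrm{ASE}(A_k/\theta,d)$. Let $U_k$ be the matrix of its $d$ eigenvectors, and put $\Pi_k=U_kU_k^T$.

2. **Compare.** Draw a symmetric hollow matrix $\Omega$ with independent $\mathrm{Bernoulli}(1/2)$ entries above the diagonal. With $\circ$ the entrywise product, put
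$$A_k'=2\theta^{-1}\,\Omega\circ A_k,\qquad B_k=2\theta^{-1}(A_k-\Omega\circ A_k).$$
Let $Z_k$ be $\mathrm{ASE}(A_k',d)$ with each row projected onto the unit ball. Define the pseudometric
$$\mathfrak d(k,\ell)=n^{-2}\max_q\big|\langle B_k-B_\ell,\ Z_qZ_q^T\rangle\big|.$$

3. **Cover.** Apply Lemma 3 to $\mathfrak d$ with $t=a/(3sb)$. Call the resulting $t$-components *clusters*. For a cluster $S$ and $u\in[0,1)$, put
$$\phi_S(k)=\big(1-2\,\mathfrak d(k,S)/t\big)_+,\qquad \tau(k,u)=\{S:\phi_S(k)>u\}.$$
A *face* is a nonempty subset of some $\tau(k,0)$.

4. **Anchor.** For each face $\tau$, choose $H_\tau\in\mathbb R^{n\times D}$ by Lemma 4 below. If the hypothesis of that lemma fails, choose arbitrarily.

5. **Align.** Draw one uniform variable $\upsilon\in[0,1)$ and output
$$Y_k=\hat X_k\operatorname{pol}(\hat X_k^TH_k),\qquad H_k=\frac1J\sum_{j=0}^{J-1}H_{\tau(k,(j+\upsilon)/J)}.$$

Distinct clusters of one color are more than $t$ apart, and $\phi_S(k)=1$ for the cluster containing $k$. Thus, for fixed $k$, the sets $\tau(k,u)$ are nonempty, nested, and of size at most $s$. There are at most $2^sm$ faces.

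The anchors are built one dimension at a time by general position, as in obstruction theory.

**Lemma 4.** *There is $\omega=\omega(d,D)>0$ with the following property. Suppose that $\|\Pi_k-\Pi_\ell\|\le\omega$ whenever $\tau(k,0)\cap\tau(\ell,0)\ne\emptyset$. Then one can find, in polynomial time, anchors $H_\tau=U_{k_\tau}G_\tau$ with $k_\tau\in[m]$ and $\|G_\tau\|_F\le1$, such that*
$$\sigma_d(\Pi_kH)\ge\omega$$
*for every $k$ and every convex combination $H$ of the anchors along a chain of nested faces contained in $\tau(k,0)$.*

Write $\nu=\sqrt{\log n/(n\delta)}$ and $\lambda=m^{1/s}\nu$.

**Theorem 3.** *If $m\le n^s$, then with probability at least $1-n^{-r}$ the output of* `localAnchor` *satisfies*
$$\mathcal E\le C\big(\delta^{-1/2}+J^{-1}+\lambda\big).$$

Taking $J=n$ gives part 2 of Theorem 1.

### 3.1 The induced correlation

The dependence required by Theorem 2 need not appear in the limiting covariance. We show this in the dense setting of [1].

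Let $\theta=1$, and let $K$ be a fixed finite set of indices. Suppose that the graphs in $K$ form a $\mathrm{JRDPG}(F,n,|K|,\mathbf R)$. That is, they share a latent position matrix $X$ with i.i.d. rows from an inner product distribution $F$, and they have edgewise correlations $\mathbf R=(\rho_{k,\ell})$ given $X$. The other graphs have arbitrary latent positions in $\mathcal X_n$. Conditions 1 and 2 of Definition 1.2 hold given all the latent positions. For $w\sim F$, put
$$\Delta=\mathbb E[ww^T],\qquad \Sigma(x)=\Delta^{-1}\,\mathbb E\big[x^Tw(1-x^Tw)\,ww^T\big]\,\Delta^{-1},$$
and assume $\Delta\succ\kappa I$.

**Theorem 4.** *Suppose that $m=o((n^2/\log n)^{s/2})$, and run* `localAnchor` *with $J=\lceil\lambda^{-1/2}\rceil$. Then $\mathcal E\to0$ in probability. Moreover, there are random $W_n\in\mathcal O_{d,D}$ such that, for each fixed vertex $i$ and all $k\in K$,*
$$\sqrt n\,[Y_k-XW_n]_i=\zeta_{n,k}^TW_n+o_{\mathbb P}(1),\qquad (\zeta_{n,k})_{k\in K}\Rightarrow\int N\big(0,\mathbf R\otimes\Sigma(x)\big)\,dF(x).$$

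Here $[\,\cdot\,]_i$ denotes the $i$-th row. The difference between graphs $k$ and $\ell$ thus has limiting covariance $2(1-\rho_{k,\ell})\Sigma(x)$. In the notation of [1], $\mathfrak r_{k,\ell}=\rho_{k,\ell}$. This is the target of the correlation–to–OMNI problem, attained outside the Omnibus class and regardless of the other graphs in the collection.

## 4 Conclusion and future work

Dependence across embeddings is unnecessary for $o(\delta^{s/2})$ graphs and necessary, in the worst case, beyond that order. Its benefit is to raise the capacity to order $(n\delta/\log n)^{s/2}$. Well below this capacity, alignment requires neither bleeding nor, in the dense setting, any change in the limit correlation.

Several questions remain. Theorem 1 gives the exact order of the joint capacity for polynomially small failure probability. If one asks only that the failure probability tend to zero, our bounds differ by a factor $(\log n)^{s/2}$. The lower bounds are worst-case statements, and structured collections, such as those with a common invariant subspace, can be easier. Finally, the constants in Lemma 4 deteriorate quickly with $D$, and we have not tested `localAnchor` numerically. It would be useful to know whether a simpler spectral method attains the same capacity.

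## A Proofs

We begin with standard matrix estimates and the separate upper bound. We then prove the lower bounds, and finally analyze `localAnchor`. We write $\epsilon=\delta^{-1/2}$. Every $X\in\mathcal X_n$ has rows of norm at most one, so $\|X\|_F\le\sqrt n$.

### A.1 Matrix estimates and the separate upper bound

**Lemma 5.** *If $M,M'\in\mathbb R^{d\times D}$ and $M$ has rank $d$, then*
$$\|\operatorname{pol}(M)-\operatorname{pol}(M')\|_F\le2\|M-M'\|_F/\sigma_d(M).$$

*Proof.* Let $W$ and $W'$ be the two polar factors, and write $M=QW$ with $Q=(MM^T)^{1/2}$. Then
$$\langle M,W-W'\rangle=\tfrac12\operatorname{tr}\big(Q(W-W')(W-W')^T\big)\ge\tfrac12\sigma_d(M)\|W-W'\|_F^2.$$
Also $\langle M',W-W'\rangle\le0$. Subtract and apply Cauchy–Schwarz. ∎

**Lemma 6.** *Let $G\in\mathbb R^{d\times D}$ be standard Gaussian, or uniform in the Frobenius unit ball. For every fixed $M$ and $y>0$, we have $\mathbb P(\sigma_d(G+M)\le y)\le Cy^s$.*

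*Proof.* If $\sigma_d(G+M)\le y$, then some row lies within $\sqrt d\,y$ of the span of the other rows. That span has codimension at least $s$. In the Gaussian case, condition on the other rows and use the bound on the $s$-dimensional Gaussian density. The uniform density is at most a constant times the Gaussian density. ∎

**Lemma 7.** *Let $m\le n^s$. With probability at least $1-n^{-r-s}$, the following holds for every $k$ and each $M\in\{A_k/\theta,A_k',B_k\}$:*
$$\|M-P_k\|\le Cn\epsilon,\qquad \min_{O\in\mathcal O_{d,d}}\|\mathrm{ASE}(M,d)\,O-X_k\|_F\le C\sqrt n\,\epsilon .$$

*Proof.* Consider a graph with independent edges, each of probability at most $\delta/n$, where $\delta\ge\log n$. By [14, Theorem 5.2], for any $r'>0$ we have $\|A-\mathbb EA\|\le C(r')\sqrt\delta$ with probability at least $1-n^{-r'}$. Apply this to $A_k$, $\Omega\circ A_k$ and $A_k-\Omega\circ A_k$, and take a union bound. The diagonal of $P_k$ contributes at most one to the norm. This gives the first bound.

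Since $\epsilon\to0$, Weyl's inequality shows that the $d$ largest singular values of $M$ are positive eigenvalues and that the others are at most $Cn\epsilon$. So $\hat X=\mathrm{ASE}(M,d)$ satisfies $\|\hat X\hat X^T-P_k\|_F\le Cn\epsilon$. The second bound follows from [15, Lemma 5.4], which states that
$$\min_O\|\hat XO-X\|_F^2\le\frac{\|\hat X\hat X^T-XX^T\|_F^2}{2(\sqrt2-1)\,\sigma_d(X)^2}.\qquad∎$$

When $\hat X^TH$ has rank $d$, the matrix $\hat X\operatorname{pol}(\hat X^TH)$ is unchanged on replacing $\hat X$ by $\hat XO$. In the upper bounds we may therefore take $X_k=X_\ell$ for replicates, and assume that $\hat X_k$ is Procrustes-aligned to $X_k$.

**Proof of the upper bound in Theorem 1, part 1.** We may assume $m\le\delta^{s/2}$. Let the seed be a standard Gaussian matrix $G\in\mathbb R^{n\times D}$, and output $Y_k=\hat X_kW_k$ with $W_k=\operatorname{pol}(\hat X_k^TG)$. Put $W_k^*=\operatorname{pol}(X_k^TG)$, which is the same for replicates.

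Condition on graphs satisfying Lemma 7, and fix $k$. Take an orthonormal basis of the span of the columns of $X_k$ and $\hat X_k$, whose first $d$ vectors span the columns of $X_k$. Let $\tilde G$ hold the coordinates of $G$ in this basis, and let $G_1$ be its first $d$ rows. Lemma 5 gives
$$\|W_k-W_k^*\|_F\le C\epsilon\,\|\tilde G\|_F/\sigma_d(G_1).$$

The Gaussian matrix $\tilde G$ has at most $2d$ rows, so $\|\tilde G\|_F\le2\sqrt{dD}$ with probability at least $1/2$. Its direction is independent of its norm. Lemma 6 therefore yields
$$\mathbb P\big(\sigma_d(G_1)\le y\|\tilde G\|_F\big)\le2\,\mathbb P\big(\sigma_d(G_1)\le2\sqrt{dD}\,y\big)\le Cy^s.$$

Outside an event of probability $Cm\epsilon^s$, we thus have $\|W_k-W_k^*\|_F\le\eta/4$ for all $k$. Then $\|Y_k-X_kW_k^*\|_F\le\eta\sqrt n/2$ for all $k$, and so $\mathcal E\le\eta$. The exceptional probability in Lemma 7 is at most $\epsilon^s$. ∎

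### A.2 Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Suppose that $g$ always has rank $d$. Its row spaces form a subbundle of the trivial bundle of rank $D$ over $\mathbb{RP}^s$. The first $d-1$ rows are even and the last is odd. So this subbundle is the sum of a trivial bundle and the tautological line bundle.

Its total Stiefel–Whitney class is $1+\mathsf a$, where $H^*(\mathbb{RP}^s;\mathbb Z_2)=\mathbb Z_2[\mathsf a]/(\mathsf a^{s+1})$. By the Whitney product formula [16, §4], its orthogonal complement has total class $1+\mathsf a+\dots+\mathsf a^s$. But that complement has rank $s-1$, so its $s$-th class vanishes. This is a contradiction. ∎

**Proof of Lemma 2.** Put $\psi=(1-2\sigma_d(g)/\gamma)_+$ and $\mathcal U=\{\psi>0\}$. The function $\psi$ is $(2L/\gamma)$-Lipschitz and takes values in $[0,1]$. Its gradient exists almost everywhere and vanishes almost everywhere outside $\mathcal U$.

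Let $\Xi\in\mathbb R^{N\times(s+1)}$ be standard Gaussian, and define $\varphi(x)=\psi(\Xi x)$ on $\mathbb S^s$. By Lemma 1, $\max\varphi=1$ for every $\Xi$. Morrey's inequality with exponent $s+1$, on a geodesic ball of radius $1/L$ around a maximizer, gives
$$1\le C\Big(L^s\int_{\mathbb S^s}\varphi^{s+1}+L^{-1}\int_{\mathbb S^s}\|\nabla\varphi\|^{s+1}\Big). \tag{2}$$

We now argue as in the Maurey–Pisier proof of Gaussian concentration. For fixed $x$, the vector $\Xi x$ has law $\mu$ and is independent of the restriction of $\Xi$ to $x^\perp$. Given $\Xi x$, the tangential gradient $\nabla\varphi(x)$ is therefore $N(0,\|\nabla\psi(\Xi x)\|^2I_s)$. Hence
$$\mathbb E\,\varphi(x)^{s+1}\le\mu(\mathcal U),\qquad \mathbb E\|\nabla\varphi(x)\|^{s+1}\le CL^{s+1}\mu(\mathcal U).$$
Taking expectations in (2) gives $1\le CL^s\mu(\mathcal U)$. ∎

### A.3 Proof of Theorem 2

#### A.3.1 A family of latent positions

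Let $N=\lceil n/(2d)\rceil$. Split the vertices into $d-1$ blocks, each of size at least $2N$, with the first $2N$ vertices in one block. Choose $X_0\in\mathbb R^{n\times(d-1)}$ so that $X_0X_0^T$ equals $1/2$ within blocks and $1/4$ between blocks. For $z\in\mathbb R^N$, with the sine taken entrywise, put
$$v(z)=(\sin z,-\sin z,0,\dots,0)\in\mathbb R^n,\qquad X(z)=\big[X_0,\ v(z)/\sqrt8\big].$$

The matrix $P(z)=X(z)X(z)^T$ has entries in $[1/8,5/8]$. Also $X(-z)=X(z)I_-$, so $P(-z)=P(z)$.

If $\mathsf B$ is the block membership matrix, then $P(z)\succeq\frac14\mathsf B\mathsf B^T+\frac18v(z)v(z)^T$ and $\mathsf B^Tv(z)=0$. Hence $\sigma_d(X(z))^2\ge\|\sin z\|^2/4$. It follows that $X(z)\in\mathcal X_n$ for all $z$ in
$$\mathcal Z=\{z:\|\sin z\|^2\ge N/4\}.$$
The squared sine of a standard normal variable has mean $(1-e^{-2})/2>0.43$. Hoeffding's inequality gives $\mu(\mathcal Z^c)\le e^{-cn}$.

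Let $\mathbb Q_z$ be the law of one graph with latent positions $X(z)$. We have $\|P(z)-P(z')\|_F^2\le n\|z-z'\|^2/8$. The Bernoulli bound $\mathrm{KL}(p\,\|\,q)\le(p-q)^2/(q(1-q))$ then gives
$$\mathrm{KL}(\mathbb Q_z\,\|\,\mathbb Q_{z'})\le\tfrac{32}3\theta\|P(z)-P(z')\|_F^2\le\tfrac43\delta\|z-z'\|^2.$$
By Pinsker's inequality and a direct computation,
$$\mathrm{TV}(\mathbb Q_z,\mathbb Q_{z'})\le\sqrt\delta\,\|z-z'\|,\qquad\|X(z)-X(z')\|_F\le\tfrac12\|z-z'\|. \tag{3}$$

Below, any graph whose law is not specified is independent of the others and has fixed latent positions in $\mathcal X_n$.

#### A.3.2 Proof of part 1

Condition on the seed and the graphs outside $K$. Form $\lfloor|K|/2\rfloor$ disjoint pairs in $K$, and consider one pair, with embedding maps $f$ and $f'$. Let $q(z)$ be the probability that this pair violates (1) when its two graphs are drawn independently from $\mathbb Q_z$.

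Let $\bar f=f$ when $\|f\|_F\le2\sqrt n$, and let $\bar f=0$ otherwise. Define
$$g(z)=n^{-1}X(z)^T\,\mathbb E_{A\sim\mathbb Q_z}\bar f(A).$$
This map is equivariant. By (3), it is Lipschitz with constant $n^{-1/2}+4\sqrt\delta\le5\sqrt\delta$.

We claim that $q(z)\le\gamma/20$ implies $\sigma_d(g(z))\ge\gamma/2$. Fix a value of the second graph for which the conditional probability of violating (1) is at most $\gamma/20$. Then fix a value $A^\circ$ of the first graph for which (1) holds.

By the triangle inequality, $\|\bar f(A)-f(A^\circ)\|_F\le\gamma\sqrt n/5$ with probability at least $1-\gamma/20$. This distance never exceeds $4\sqrt n$. Thus $\|\mathbb E\bar f(A)-f(A^\circ)\|_F\le2\gamma\sqrt n/5$, and $\sigma_d(g(z))\ge\gamma-2\gamma/5$. This proves the claim.

Lemma 2 now gives $\int q\,d\mu\ge c\delta^{-s/2}$. Since $\mu(\mathcal Z^c)\le e^{-cn}$ and $\delta\le n$, the same bound holds for $\mu(\cdot\mid\mathcal Z)$ with a smaller $c$.

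Give the pairs independent parameters drawn from $\mu(\cdot\mid\mathcal Z)$. Under our conditioning, the pairs violate (1) independently. The output is therefore sound with probability at most $(1-c\delta^{-s/2})^{\lfloor|K|/2\rfloor}$. Average over the conditioning, and choose parameters at which the probability of soundness is at most its prior mean. ∎

#### A.3.3 A finite obstruction

Put $\beta=\sqrt{10(s+1)}$. There is a matrix $\Xi\in\mathbb R^{N\times(s+1)}$, with rows of norm at most $\beta$, such that $\Xi x\in\mathcal Z$ for all $x\in\mathbb S^s$. To obtain one, draw standard Gaussian rows and replace those of norm above $\beta$ by zero. Each coordinate of $\Xi x$ then has mean squared sine at least $0.43-0.1>1/4$. The uniform law of large numbers on the sphere gives a suitable realization for large $N$.

Write $X_x=X(\Xi x)$ and $P_x=P(\Xi x)$. Then
$$\|X_x-X_{x'}\|_F\le\beta\sqrt n\,\|x-x'\|,\qquad\max_{i,j}|P_x(i,j)-P_{x'}(i,j)|\le\tfrac\beta4\|x-x'\|. \tag{4}$$

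Let $0<h\le\gamma/(8\beta)$. Let $T=-T$ be a maximal symmetric subset of $\mathbb S^s$ with pairwise distances at least $h$. Every point of the sphere is at distance less than $h$ from $T$. Let $\mathcal N$ be the set of pairs $\{x,x'\}\subseteq T$ with $0<\|x-x'\|<2h$. A volume comparison gives $|T|+|\mathcal N|\le C_1h^{-s}$.

In both remaining parts, the collection contains one independent *reference graph* with matrix $P_x$ for each pair $\pm x\in T$. We denote its embedding by $Y_x=Y_{-x}$.

**Lemma 8.** *If the output is sound, then $\|Y_x-Y_{x'}\|_F\ge\gamma\sqrt n/2$ for some $\{x,x'\}\in\mathcal N$.*

*Proof.* The map $g(x)=X_x^TY_x/n$ on $T$ is equivariant and has $\sigma_d(g(x))\ge\gamma$. For $y\in\mathbb S^s$, let $\tilde g(y)$ be the average of the $g(x)$ with weights proportional to $(h-\|y-x\|)_+$. Then $\tilde g$ is continuous and equivariant, so $\sigma_d(\tilde g(y))=0$ for some $y$ by Lemma 1.

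Take $x$ with positive weight at $y$. Since $\|\tilde g(y)-g(x)\|\ge\gamma$, some other $x'$ with positive weight has $\|g(x')-g(x)\|\ge\gamma$. Then $\{x,x'\}\in\mathcal N$, and (4) gives
$$\gamma\le4\beta h+\|Y_x-Y_{x'}\|_F/\sqrt n.\qquad∎$$

#### A.3.4 Proof of part 2

Take $h=(C_1/m)^{1/s}$, which is admissible for $m\ge C$. Put $\alpha=2\beta h\le1/4$. Order each pair in $\mathcal N$, and add one *test graph* for each pair $(x,x')$.

We define two laws, $\mathbb P_+$ and $\mathbb P_-$. Under $\mathbb P_\pm$, draw independent hidden variables $\chi_{ij}$, $i<j$, taking the values $0,1,-1$ with probabilities
$$1-\theta,\qquad\theta(1\pm\alpha)/2,\qquad\theta(1\mp\alpha)/2.$$
If $\chi_{ij}=0$, the edge $ij$ is absent from every test graph. Otherwise it appears in the test graphs independently, and in test graph $(x,x')$ it has probability
$$\frac{P_x(i,j)+P_{x'}(i,j)}2+\chi_{ij}\,\frac{P_x(i,j)-P_{x'}(i,j)}{2\alpha}.$$
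By (4), the second term has absolute value at most $1/8$, so this is a valid probability.

Both laws belong to the model. Test graph $(x,x')$ has matrix $P_x$ under $\mathbb P_+$ and matrix $P_{x'}$ under $\mathbb P_-$. An output that was sound for both would satisfy $\|Y_x-Y_{x'}\|_F\le\gamma\sqrt n/5$ throughout $\mathcal N$. Lemma 8 rules this out, so the two soundness events are disjoint.

The two laws differ only through the hidden variables. Therefore
$$\mathrm{KL}(\mathbb P_+\|\,\mathbb P_-)\le\binom n2\theta\alpha\log\frac{1+\alpha}{1-\alpha}\le\tfrac32n\delta\alpha^2\le Cn\delta\,m^{-2/s}.$$
For every event $\mathcal A$, we have $\mathbb P_+(\mathcal A^c)+\mathbb P_-(\mathcal A)\ge\frac12e^{-\mathrm{KL}}$ [17, Lemma 2.6]. Take $\mathcal A$ to be soundness for $\mathbb P_+$. ∎

#### A.3.5 Proof of part 3

Take $h=1/(4\beta\sqrt{n\delta})$. By (3), the graph laws at $x$ and $x'$ have total variation distance at most $1/2$ for every $\{x,x'\}\in\mathcal N$.

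Put $j=\lfloor m/(C_1h^{-s})\rfloor$. We may assume $j\ge1$, since otherwise the bound is trivial. For each $\{x,x'\}\in\mathcal N$, add $j$ independent test graphs. An independent fair coin assigns each of them the matrix $P_x$ or $P_{x'}$.

For a fixed pair, any rule guesses all $j$ coins correctly with probability at most $(3/4)^j$. One such rule assigns each test graph to whichever of $Y_x$ and $Y_{x'}$ is nearer to its embedding. If the output is sound, this rule makes no error on the pair supplied by Lemma 8.

Averaged over the coins, the probability of soundness is thus at most $C_1h^{-s}(3/4)^j$. Some fixed assignment of the coins satisfies the same bound. ∎

### A.4 Proofs of Lemmas 3 and 4

**Proof of Lemma 3.** Put $R_j=jbt$, and let $\mathcal B(x,R)$ denote a closed ball. Call a set $Q$ *$j$-small* if $|Q\cap\mathcal B(x,R_j)|<b^j$ for every point $x$. The whole space is $s$-small, and a $0$-small set is empty.

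It suffices to prove the following for $j\ge1$: a $j$-small set $Q$ has a $(j-1)$-small subset $Q'$ such that all $t$-components of $Q\setminus Q'$ have diameter at most $2R_j$. We can then give $Q\setminus Q'$ the color $j$ and continue with $Q'$.

Start with $Q'=Q$, for which the diameter condition is vacuous. Suppose that $|Q'\cap\mathcal B(x,R_{j-1})|\ge b^{j-1}$ for some $x$. Since $Q$ is $j$-small, one of the $b$ shells
$$\{y\in Q:\ R_{j-1}+(i-1)t<\mathfrak d(x,y)\le R_{j-1}+it\},\qquad i\in[b],$$
has fewer than $b^{j-1}$ points. Remove $\mathcal B(x,R_{j-1})$ from $Q'$ and add this shell. This strictly decreases $|Q'|$.

A $t$-component of the new set $Q\setminus Q'$ cannot cross the shell. If it lies inside, its diameter is at most $2R_j$. If it lies outside, it is contained in a component of the old set. So the diameter condition is preserved. The process stops after at most $m$ steps, with $Q'$ being $(j-1)$-small. ∎

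**Proof of Lemma 4.** For each face $\tau$, choose $k_\tau$ with $\tau\subseteq\tau(k_\tau,0)$. We construct the anchors in order of face size. We also construct constants $c_1\ge\dots\ge c_s>0$, depending only on $d$ and $D$, and set $\omega=c_s$. The inductive assertion is that $\sigma_d(\Pi_kH)\ge c_j$ for chains in $\tau(k,0)$ whose faces have size at most $j$.

It suffices to arrange
$$\sigma_d(U_{k_\tau}^TH)\ge2c_j \tag{5}$$
for chains whose largest face $\tau$ has size $j$. Indeed, $\|H\|\le1$, and $\|\Pi_k-\Pi_{k_\tau}\|\le\omega\le c_j$ whenever $\tau\subseteq\tau(k,0)$.

For $j=1$, take $G_\tau=[I_d,0]/\sqrt d$ and $c_1=1/(2\sqrt d)$.

Let $2\le j\le s$. Let $\mathcal K$ be the set of matrices $U_{k_\tau}^TH'$, where $H'$ is a convex combination of anchors along a chain of proper subfaces of $\tau$. It is a union of at most $j!$ convex hulls, each of $j-1$ points of the unit ball. By induction, $\sigma_d\ge c_{j-1}$ on $\mathcal K$. The matrices in (5) have the form
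$$wG_\tau+(1-w)M,\qquad M\in\mathcal K,\quad0\le w\le1.$$

Put $w_0=c_{j-1}/4$. If $w\le w_0$, such a matrix has $\sigma_d\ge c_{j-1}/2$ for any $G_\tau$ in the unit ball.

If $w>w_0$, the matrix equals $w(G_\tau+M')$ for some $M'$ in
$$\mathcal K'=\{yM:\ M\in\mathcal K,\ 0\le y\le1/w_0\}.$$
This set is a union of at most $j!$ convex sets of bounded diameter and dimension at most $j-1\le s-1$. For $h\le1$, it has an $h$-net of size at most $Ch^{-(s-1)}$.

By Lemma 6, a uniform $G$ in the unit ball satisfies $\sigma_d(G+M')>3h$ at every net point with probability at least $1-Ch$. Fix $h$ small enough that this is positive. Searching a fixed $h$-net of the unit ball then finds $G_\tau$ with $\sigma_d(G_\tau+M')>2h$ at every net point. Hence $\sigma_d(G_\tau+M')>h$ throughout $\mathcal K'$.

Thus (5) holds with $2c_j=\min\{c_{j-1}/2,\ w_0h\}$. Each face requires a search of constant size. ∎

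### A.5 Proof of Theorem 3

We work on the event of Lemma 7.

*Replicates are close in $\mathfrak d$.* Condition on $\Omega$ and on all the $A_q'$. This fixes every $Z_q$ and leaves the law of the entries outside $\Omega$ unchanged. For replicates $k,\ell$,
$$\langle B_k-B_\ell,Z_qZ_q^T\rangle=\frac4\theta\sum_{i<j:\ \Omega_{ij}=0}(Z_qZ_q^T)(i,j)\,\big(A_k(i,j)-A_\ell(i,j)\big).$$
The terms are independent and centered. Each is bounded by $4/\theta$ and has variance at most $32/\theta$.

Bernstein's inequality and a union bound over at most $m^3$ triples bound all these sums by
$$C\big(n\sqrt{\log n/\theta}+\log n/\theta\big)\le Cn^2\nu,$$
outside an event of unconditional probability $n^{-r-1}$. We discard that event too. Then
$$\mathfrak d(k,\ell)\le C\nu\quad\text{for all replicates }k,\ell. \tag{6}$$

*The hypothesis of Lemma 4 holds.* Projecting rows onto the unit ball does not increase the embedding error, so $\|Z_qZ_q^T-P_q\|_F\le Cn\epsilon$. Also
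$$|\langle B_k-P_k,Z_qZ_q^T\rangle|\le\|B_k-P_k\|\,\|Z_q\|_F^2\le Cn^2\epsilon.$$
Consequently, for all $k,\ell,q$,
$$\langle B_k-B_\ell,Z_qZ_q^T\rangle=\langle P_k-P_\ell,P_q\rangle+O(n^2\epsilon).$$
Subtracting the cases $q=k$ and $q=\ell$ gives
$$\|P_k-P_\ell\|_F^2\le n^2\big(2\,\mathfrak d(k,\ell)+C\epsilon\big).$$

If $\tau(k,0)$ and $\tau(\ell,0)$ share a cluster, then $\mathfrak d(k,\ell)\le2sbt+t\le a$. The two projections have equal rank, so
$$\|\Pi_k-\Pi_\ell\|=\|(I-\Pi_\ell)\Pi_k\|\le\frac{\|\hat X_k\hat X_k^T-\hat X_\ell\hat X_\ell^T\|}{\sigma_d(\hat X_k)^2}\le C\sqrt{a+\epsilon}.$$
Fix $a$ so that the right side is at most $\omega$ for large $n$. Each $H_k$ is a convex combination along a chain, so Lemma 4 gives
$$\|H_k\|_F\le1,\qquad\sigma_d(\hat X_k^TH_k)\ge\omega\,\sigma_d(\hat X_k)\ge c\sqrt n. \tag{7}$$

*Replicates have close anchors.* Let $k,\ell$ be replicates. The set of $u$ with $\tau(k,u)\ne\tau(\ell,u)$ is a union of at most $2s$ intervals. By (6), each has length at most $2\,\mathfrak d(k,\ell)/t\le C\lambda$. The union contains at most $C(1+J\lambda)$ of the levels $(j+\upsilon)/J$. Over the choice of $\upsilon$, the expected number it contains is at most $CJ\lambda$. Therefore
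$$\|H_k-H_\ell\|_F\le C(J^{-1}+\lambda),\qquad\mathbb P_\upsilon(H_k\ne H_\ell)\le CJ\lambda. \tag{8}$$

*Conclusion.* Put $W_k=\operatorname{pol}(\hat X_k^TH_k)$. For every $k$,
$$\|Y_k-X_kW_k\|_F=\|\hat X_k-X_k\|_F\le C\sqrt n\,\epsilon.$$
For replicates, Lemma 5 with (7) and (8) gives $\|W_k-W_\ell\|_F\le C(\epsilon+J^{-1}+\lambda)$. The same bound follows for $\|Y_k-Y_\ell\|_F/\sqrt n$. ∎

### A.6 Proof of Theorem 4

With probability tending to one, $X\in\mathcal X_n$. Since $\lambda\to0$ and $J\to\infty$, Theorem 3 gives $\mathcal E\to0$ in probability. Since $J\lambda\to0$, (8) shows that the anchors $H_k$, $k\in K$, equal a common matrix $H$ with probability tending to one. Put $W_n=\operatorname{pol}(X^TH)$.

We first derive the usual linear expansion of the ASE in the form we need. Fix $k\in K$, and write
$$E=A_k-XX^T,\qquad V=\hat X_k-X,\qquad\Lambda=X^TX,\qquad\Gamma=X^TV.$$
The matrix $\Gamma$ is symmetric because $\hat X_k$ is Procrustes-aligned to $X$. By Lemma 7 and Hoeffding's inequality, with probability tending to one,
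$$\|E\|=O(\sqrt n),\qquad\max_q\|\hat X_q-X_q\|_F=O(1),\qquad\max_q\|X_q^TEX\|=O\big(n\sqrt{\log n}\big). \tag{9}$$

Write $A_k=\hat X_k\hat X_k^T+A_\perp$, where $A_\perp\hat X_k=0$ and $\|A_\perp\|=O(\sqrt n)$. Computing $X^TA_kX$ in two ways gives
$$\Lambda\Gamma+\Gamma\Lambda=X^TEX-\Gamma^2-V^TA_\perp V=O\big(n\sqrt{\log n}\big).$$
Since $\Lambda\succeq\kappa nI$, it follows that $\Gamma=O(\sqrt{\log n})$. Hence $\hat X_k^T\hat X_k=\Lambda+O(\sqrt{\log n})$. The eigenvector equation reads
$$\hat X_k=\big(X(\Lambda+\Gamma)+EX+EV\big)(\hat X_k^T\hat X_k)^{-1},$$
and so
$$V=EX\Lambda^{-1}+\mathcal R,\qquad\|\mathcal R\|_F=O\big(\sqrt{\log n/n}\big). \tag{10}$$

By (9) and (10), $\max_q\|\hat X_q^TV\|=O(\sqrt{\log n})$. Thus $\max_q\|U_q^TV\|=O(\sqrt{\log n/n})$. The anchor $H$ is a convex combination of matrices $U_qG$ with $\|G\|_F\le1$, so $\|V^TH\|_F=O(\sqrt{\log n/n})$. Lemma 5 and (7) now give $\|W_k-W_n\|_F=O(\sqrt{\log n}/n)$.

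The remainder $\mathcal R$ is a function of $(A_k,X)$ that commutes with relabeling the vertices, and the vertices are exchangeable. Restrict to the permutation-invariant event that $\mathcal R$ is uniquely defined and obeys the bound in (10). On that event, the expected squared norm of row $i$ is $O(\log n/n^2)$. Also $\|[\hat X_k]_i\|=O(1)$ by (9). Therefore
$$\sqrt n\,[Y_k-XW_n]_i=\zeta_{n,k}^TW_n+o_{\mathbb P}(1),$$
where, with $x_j$ the latent position of vertex $j$,
$$\zeta_{n,k}=(\Lambda/n)^{-1}\frac1{\sqrt n}\sum_{j\ne i}\big(A_k(i,j)-x_i^Tx_j\big)x_j .$$

Given the latent positions, the summands, stacked over $k\in K$, are bounded, centered and independent over $j$. The conditional covariance of $\zeta_{n,k}$ and $\zeta_{n,\ell}$ is
$$\rho_{k,\ell}\,(\Lambda/n)^{-1}\Big(\frac1n\sum_{j\ne i}x_i^Tx_j(1-x_i^Tx_j)\,x_jx_j^T\Big)(\Lambda/n)^{-1}.$$
By the law of large numbers, it converges to $\rho_{k,\ell}\Sigma(x_i)$. The Lindeberg–Feller theorem, followed by integration over $x_i\sim F$, completes the proof. ∎
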